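\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition*}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textsc{On Top-Strategy-Proof Assignment Rules:\\ A Counterexample and a Short Proof\\ of a Corrected Characterization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider probabilistic rules for reallocating $n$ objects among $n$ agents, each of whom owns one object and may have any strict preference. \citet{sreedurga2025} state that Top Trading Cycles (TTC) is the only such rule that is SD-efficient, SD-individually rational, and SD-top-strategy-proof. We show that this statement is true for $n\le 3$ and false for every $n\ge 4$, where a continuum of other rules, one of them deterministic, has all three properties. The statement becomes true for every $n$ if the incentive condition refers to the best object that an agent can attain with positive probability, in place of her top-ranked object. It is also true for every $n$ with weak SD-strategy-proofness or SD-strategy-proofness as the incentive condition. All the uniqueness results follow from one short argument, in which a single agent raises her endowment by a single rank.

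\medskip
\noindent MSC2010 Subject Classification: 91B14, 91B68
\end{abstract}

\section{Introduction}

\subsection{Problem Description and Related Literature}

In the housing market of \citet{shapley1974}, every agent owns one indivisible object and ranks all the objects strictly. A deterministic rule turns the reported rankings into a reallocation. The best known rule is Gale's Top Trading Cycles (TTC). \citet{roth1982} proves that it is strategy-proof, and \citet{ma1994} proves that no other deterministic rule is Pareto-efficient, individually rational, and strategy-proof. Further proofs of Ma's theorem appear in \citet{svensson1999}, \citet{anno2015}, \citet{sethuraman2016}, and \citet{bade2019}.

A probabilistic rule gives each agent a lottery over the objects, and the three properties are then expressed through stochastic dominance (SD). \citet{sreedurga2025} propose a very weak incentive condition for this setting, called SD-top-strategy-proofness: no misreport should make an agent's first choice more likely. Their Theorem~1 states that, with deterministic endowments, TTC is the only SD-efficient, SD-individually rational, and SD-top-strategy-proof rule. \citet{donthu2025} state extensions to restricted domains and to weaker notions of efficiency.

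\subsection{Motivation and Contribution of the Paper}

Our aim is a simple proof of this characterization. It cannot be proved at its stated strength, because \emph{it is false whenever there are at least four agents}. Theorem~\ref{thm:false} gives counterexamples. They exploit the fact that SD-top-strategy-proofness says nothing about the incentives of an agent whose first choice is out of her reach.

Theorem~\ref{thm:true} gives the positive results. The original statement holds for $n\le3$, and for every $n$ the original axioms force the trades of the first round of TTC. To force the later rounds, it is enough to apply the incentive condition to the best object that the agent can get with positive probability, given the reports of the others. The amended condition still concerns only one object. It imposes the original inequality whenever the first choice is within reach, and it is implied by SD-strategy-proofness. The characterization also holds for every $n$ under weak SD-strategy-proofness.

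The usual route to results of this kind has four steps. One builds a profile at which all members of a trading cycle rank their endowments immediately below their TTC objects. One determines the outcome at that profile. One restores the true preferences agent by agent, each time following individual rationality around the cycle. Finally, one passes to a smaller market. \citet{sreedurga2025} and \citet{goel2026} proceed in this way, and the latter remark that all proofs of Ma's theorem known to them construct such an auxiliary profile.

Our proof does without these steps. Consider the earliest round of TTC whose trades a rule can fail to carry out. At a profile where it fails, efficiency implies that some agent of that round may receive an object owned by nobody in that round. This object lies strictly between her TTC object and her endowment, so she can raise her endowment by one rank without affecting TTC. If the profile was a minimal counterexample, she then gets her TTC object for sure. The proof is the same for lotteries as for deterministic rules, and it does not use Ma's theorem, which is a special case.

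Several ingredients come from earlier work. Raising the endowment is the manipulation used by \citet{ma1994}. Choosing a counterexample with the fewest acceptable objects is the device of \citet{sethuraman2016}; see also \citet{ekicisethuraman2024}. The closest deterministic result is that of \citet{coreno2024}, who characterize TTC by Pareto-efficiency, individual rationality, and immunity to truncations, and who also argue from a minimal counterexample and its first departure from TTC. The observation that $k$ agents confined to $k$ objects use them up appears in Claim~1 of \citet{sreedurga2025}. Our simplification is to use efficiency to find the manipulating agent directly.

\subsection{Other Related Literature}

SD-efficiency and weak SD-strategy-proofness are studied by \citet{bogomolnaia2001} in the model without endowments. With fractional endowments and at least four agents, \citet{athanassoglou2011} show that SD-efficiency, SD-individual rationality, and SD-strategy-proofness are incompatible. For deterministic strategy-proof rules, \citet{ekici2024} weakens Pareto-efficiency in Ma's theorem to pair-efficiency, and \citet{ekiciyenmez2026} characterize TTC by minimal rationality conditions for individuals and pairs. \citet{goel2026} identify the preference domains on which Ma's theorem holds. On the other domains they build new rules by altering TTC on a selected set of profiles, and our counterexamples are of the same general kind.

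Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:ttc} recalls TTC and its standard properties. Section~\ref{sec:results} contains the two theorems and their proofs.

\section{Preliminaries}\label{sec:prelim}

The agents are $N=\{1,\dots,n\}$, where $n\ge2$, and the objects are $X=\{x_1,\dots,x_n\}$. Agent $i$ owns $x_i$, and $X_S=\{x_i: i\in S\}$ for $S\subseteq N$. A preference is a linear order on $X$, and $\mathcal P$ is the set of all preferences. We write $P_i(1)$ for the first choice under $P_i$, and $U(x,P_i)$ for the set consisting of $x$ and the objects ranked above it. A profile is an element $P_N=(P_1,\dots,P_n)$ of $\mathcal P^n$.

\subsection{Probabilistic assignments and their properties}

A probabilistic assignment is a bi-stochastic matrix $A=(A_{ix})_{i\in N,\,x\in X}$. Its row $A_{i\bullet}$ is the lottery of agent $i$. A \textbf{rule} $\varphi$ maps each profile to a probabilistic assignment. It is deterministic if all its values are permutation matrices.

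For lotteries $\mu$ and $\nu$ on $X$, we write $\mu\succeq_{P_i}\nu$ if $\mu(U(x,P_i))\ge\nu(U(x,P_i))$ for all $x\in X$, and $\mu\succ_{P_i}\nu$ if, in addition, one of these inequalities is strict. Let $\delta_x$ be the lottery that gives $x$ for sure. Two facts are immediate from the definition. First, $\mu\succeq_{P_i}\delta_x$ if and only if $\mu$ is supported on $U(x,P_i)$. Second, $\delta_x\succeq_{P_i}\mu$ if and only if $\mu$ gives probability zero to all objects ranked above $x$, and then $\delta_x\succ_{P_i}\mu$ unless $\mu=\delta_x$.

\begin{definition}
An assignment $B$ dominates an assignment $A$ at $P_N$ if $B_{i\bullet}\succeq_{P_i}A_{i\bullet}$ for all $i$, strictly for some $i$. A rule $\varphi$ is \textbf{SD-efficient} if $\varphi(P_N)$ is undominated at every $P_N$.
\end{definition}

\begin{definition}
A rule $\varphi$ is \textbf{SD-individually rational} if $\varphi_{i\bullet}(P_N)\succeq_{P_i}\delta_{x_i}$ for all $P_N$ and $i$.
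\end{definition}

Given a rule $\varphi$, call an object $x$ \emph{attainable} for $i$ at $P_{-i}$ if $\varphi_{ix}(Q_i,P_{-i})>0$ for some $Q_i\in\mathcal P$.

\begin{definition}\label{def:sp}
Each condition below is required for all $P_N\in\mathcal P^n$, $i\in N$, and $P_i'\in\mathcal P$, where $P_N'=(P_i',P_{-i})$. A rule $\varphi$ is
\begin{itemize}
\item[(i)] \textbf{SD-strategy-proof} if $\varphi_{i\bullet}(P_N)\succeq_{P_i}\varphi_{i\bullet}(P_N')$;
\item[(ii)] \textbf{weakly SD-strategy-proof} if $\varphi_{i\bullet}(P_N')\succ_{P_i}\varphi_{i\bullet}(P_N)$ does not hold;
\item[(iii)] \textbf{SD-top-strategy-proof} if $\varphi_{iz}(P_N)\ge\varphi_{iz}(P_N')$, where $z=P_i(1)$;
\item[(iv)] \textbf{SD-attainable-top-strategy-proof} if $\varphi_{ib}(P_N)\ge\varphi_{ib}(P_N')$, where $b$ is the $P_i$-best object attainable for $i$ at $P_{-i}$.
\end{itemize}
\end{definition}

Condition (iii) is Definition~4 of \citet{sreedurga2025}, and (iv) is our amendment. Clearly (i) implies (ii). Also (i) implies (iv), because under every report of $i$ the probability of $U(b,P_i)$ equals that of $b$. Finally, (iv) implies (iii): either $b=P_i(1)$, or both sides of (iii) are zero. For deterministic rules, (i), (ii), and (iv) all reduce to ordinary strategy-proofness.

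\section{Top Trading Cycles (TTC) Rule}\label{sec:ttc}

Fix a profile $P_N$ and put $N^1=N$. In round $r=1,2,\dots$, the agents in $N^r$ and the objects in $X^r=X_{N^r}$ are present. Each agent present points to the owner of her best object in $X^r$. Let $S^r$ be the nonempty set of agents who lie on cycles of the resulting graph, loops included. Each $i\in S^r$ leaves with the endowment of the agent to whom she points. We denote this object by $t_i$ and call it her \emph{TTC object}. The procedure continues with $N^{r+1}=N^r\setminus S^r$ until nobody remains.\footnote{One may instead remove one cycle at a time, as in \citet{sreedurga2025}. It is well known that the outcome is the same: distinct cycles are disjoint, and removing one leaves the others intact, so the removals commute.}

The \textbf{TTC rule} $\tau$ is given by $\tau_{i\bullet}(P_N)=\delta_{t_i}$. By construction, for every round $r$,
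\begin{equation}\label{eq:ttc}
\{t_i:i\in S^r\}=X_{S^r},\quad\text{and $t_i$ is the $P_i$-best object of $X^r$ for each $i\in S^r$.}
\end{equation}

The following properties are classical \citep{shapley1974,roth1982}. We include the standard arguments for completeness.

\begin{proposition*}
The TTC rule is SD-individually rational, SD-efficient, and SD-strategy-proof. Hence it satisfies all four conditions of Definition~\ref{def:sp}.
\end{proposition*}

\begin{proof}
The object $x_i$ is present in the round in which $i$ leaves, so \eqref{eq:ttc} gives SD-individual rationality.

Suppose that $B_{i\bullet}\succeq_{P_i}\delta_{t_i}$ for all $i$. If $B$ gives the agents who leave before round $r$ their TTC objects for sure, then the row of each $i\in S^r$ is supported on $X^r\cap U(t_i,P_i)=\{t_i\}$. By induction $B=\tau(P_N)$, which gives SD-efficiency.

Now compare the runs in which $i$ reports $P_i$ and $P_i'$, and let $x_j$ be her object in the second. By \eqref{eq:ttc}, it suffices to show that $x_j$ is present in the round in which she leaves the truthful run. Let $r$ be the first round in which she leaves in either run. The same cycles are removed in both runs before round $r$, so $X^r$ is common to them and contains $x_j$. If she leaves the truthful run in round $r$, we are done. Otherwise she leaves the other run in round $r$, so in that round the edges of the other agents form a path from $j$ to $i$ (of length zero if $j=i$). Any cycle meeting this path contains $i$. Hence, in the truthful run, the path stays intact until $i$ leaves.
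\end{proof}

\section{Results}\label{sec:results}

We first show that Theorem~1 of \citet{sreedurga2025} fails with four or more agents.

\begin{theorem}\label{thm:false}
Let $n\ge4$. There are distinct rules $\varphi^\alpha$, $\alpha\in[0,1]$, each of which is SD-efficient, SD-individually rational, and SD-top-strategy-proof. The rule $\varphi^0$ is TTC, and $\varphi^1$ is another deterministic rule.
\end{theorem}

\begin{proof}
Let $D$ be the set of all profiles whose preferences begin as follows:
\[
P_1: x_4,x_2,x_3,x_1,\dots\qquad
P_2: x_4,x_1,x_2,\dots\qquad
P_3: x_1,\dots\qquad
P_j: x_j,\dots\quad(j\ge4).
\]
Let $A^\alpha$ be the assignment that gives $x_j$ for sure to each $j\ge4$ and treats the first three agents as follows:
\[
\begin{array}{c|ccc}
 & x_1 & x_2 & x_3\\ \hline
1 & 0 & 1-\alpha & \alpha\\
2 & 1-\alpha & \alpha & 0\\
3 & \alpha & 0 & 1-\alpha
\end{array}
\]
Thus $A^\alpha=(1-\alpha)A^0+\alpha A^1$, where the only trade in $A^0$ is between agents 1 and 2, and the only trade in $A^1$ is between agents 1 and 3. Define
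\[
\varphi^\alpha(P_N)=
\begin{cases}
A^\alpha & \text{if } P_N\in D,\\
\tau(P_N) & \text{otherwise.}
\end{cases}
\]
At a profile in $D$, TTC removes the agents $j\ge4$ in round 1, and agents 1 and 2 trade in round 2. So $\tau=A^0$ on $D$, and $\varphi^0=\tau$. The rules are clearly distinct, and $\varphi^1$ is deterministic. By the Proposition, the first two properties below need checking only on $D$.

\medskip\noindent
\emph{SD-individual rationality.} At a profile in $D$, each row $i$ of $A^\alpha$ is supported on $U(x_i,P_i)$.

\medskip\noindent
\emph{SD-efficiency.} Let $P_N\in D$ and suppose that $B_{i\bullet}\succeq_{P_i}A^\alpha_{i\bullet}$ for all $i$. Each $j\ge4$ gets $x_j$ for sure under $B$, so the first three rows of $B$ are supported on $\{x_1,x_2,x_3\}$. Among these objects, agents 2 and 3 like $x_1$ best. Hence $B_{2x_1}\ge1-\alpha$ and $B_{3x_1}\ge\alpha$, so $B$ and $A^\alpha$ agree in column $x_1$. Next, the preference of agent 1 gives $B_{1x_2}\ge1-\alpha$. The preference of agent 2 gives $B_{2x_1}+B_{2x_2}=1$, that is, $B_{2x_2}=\alpha$. So the matrices agree in column $x_2$ as well. The row sums now give $B=A^\alpha$.

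\medskip\noindent
\emph{SD-top-strategy-proofness.} Fix $P_N$, $i$, and $P_N'=(P_i',P_{-i})$, and let $z=P_i(1)$.

Suppose first that $P_N\in D$.
\begin{itemize}
\item If $i\ge4$, she already gets $z$ for sure.
\item If $i\in\{1,2\}$, then $z=x_4$. By SD-individual rationality, agent 4 keeps $x_4$ whatever $i$ reports.
\item If $i=3$, then $z=x_1$, which she gets with probability $\alpha$ at every profile in $D$. If $P_N'\notin D$, then TTC is applied at $P_N'$. Agents 1 and 2 still trade in round 2, so she gets $x_1$ with probability zero.
\end{itemize}

Suppose next that $P_N\notin D$. The Proposition gives $\tau_{iz}(P_N')\le\tau_{iz}(P_N)$, which settles the case $P_N'\notin D$. If $P_N'\in D$, then $\varphi^\alpha(P_N')=(1-\alpha)\tau(P_N')+\alpha A^1$. It therefore suffices to show that $A^1_{iz}=1$ implies $\tau_{iz}(P_N)=1$. Assume $A^1_{iz}=1$.
\begin{itemize}
\item If $i\notin\{1,3\}$, then $z=x_i$, and $i$ forms a loop in round 1 at $P_N$.
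\item If $i=1$, then $z=x_3$. Since $P_3(1)=x_1$, agents 1 and 3 trade in round 1 at $P_N$.
\item If $i=3$, then $z=x_1$. Together with $P_N'\in D$, this gives $P_N\in D$, so this case does not arise.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
The gap in the proof of \citet{sreedurga2025} is its last step, which removes first-round cycles and applies the induction hypothesis to the remaining market. SD-top-strategy-proofness need not pass to that market. For example, take $n=4$ and $P_N\in D$. Once agent 4 is removed, the first choice of agent 1 is $x_2$. Under $\varphi^1$ she gets $x_3$, but she would get $x_2$ by reporting $x_4,x_2,x_1,x_3$. The axiom permits this, since her first choice in the full market is $x_4$.
\end{remark}

\begin{remark}
Theorems 1--4 of \citet{donthu2025}, in the version of November 2025, include the unrestricted domain as a special case and use the same incentive condition. Being deterministic, SD-efficient, and SD-individually rational, $\varphi^1$ also satisfies the pairwise and ex post axioms considered there. Hence those four statements fail on the unrestricted domain when $n\ge4$.
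\end{remark}

We now prove the corrected characterization, together with the part of the original statement that is true.

\begin{theorem}\label{thm:true}
Let $\varphi$ be an SD-efficient and SD-individually rational rule.
\begin{itemize}
\item[(a)] For every $n$, each of the following holds if and only if $\varphi$ is the TTC rule: $\varphi$ is SD-attainable-top-strategy-proof; $\varphi$ is weakly SD-strategy-proof; $\varphi$ is SD-strategy-proof.
\item[(b)] For every $n$, if $\varphi$ is SD-top-strategy-proof, then at every profile each agent who leaves in round 1 of TTC gets her TTC object for sure.
\item[(c)] For $n\le3$, $\varphi$ is SD-top-strategy-proof if and only if it is the TTC rule.
\end{itemize}
\end{theorem}

\begin{proof}
If $\varphi=\tau$, everything follows from the Proposition, so assume $\varphi\ne\tau$. Say that $\varphi$ \emph{fails in round $r$} at a profile if some agent who leaves in round $r$ of TTC at that profile does not get her TTC object for sure under $\varphi$. Let $r$ be the earliest round in which $\varphi$ fails at any profile. Among the profiles at which it fails in round $r$, choose $P_N$ with the smallest \emph{size} $\sum_{j\in N}|U(x_j,P_j)|$. Put $A=\varphi(P_N)$, and let $S=S^r$, $X^r$, and the objects $t_j$ refer to TTC at $P_N$.

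\begin{claim}\label{claim}
We have $|X^r|\ge3$, and there are $i\in S$ and $P_i'\in\mathcal P$ such that
\begin{equation}\label{eq:gain}
\varphi_{i\bullet}(P_i',P_{-i})=\delta_{t_i}\succ_{P_i}A_{i\bullet}.
\end{equation}
\end{claim}

\begin{proof}[Proof of the claim]
There is no failure before round $r$, so the agents who leave earlier use up the objects outside $X^r$. Thus, for each $j\in S$, the row $A_{j\bullet}$ is supported on $X^r$, and \eqref{eq:ttc} gives
\begin{equation}\label{eq:dom}
\delta_{t_j}\succeq_{P_j}A_{j\bullet},\quad\text{strictly unless } A_{jt_j}=1.
\end{equation}

Suppose that the rows of the agents in $S$ were all supported on $X_S$. These $|S|$ rows would use up the $|S|$ objects in $X_S$. By \eqref{eq:ttc}, replacing row $j$ with $\delta_{t_j}$ for each $j\in S$ would then give a bi-stochastic matrix. It would dominate $A$, by \eqref{eq:dom} and the failure in round $r$. So SD-efficiency yields
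\[
i\in S\quad\text{and}\quad y\in X^r\setminus X_S\quad\text{with}\quad A_{iy}>0.
\]
Since $t_i,x_i\in X_S$, the object $y$ differs from both. It is therefore ranked strictly below $t_i$, by \eqref{eq:ttc}, and strictly above $x_i$, by SD-individual rationality. In particular, $t_i$, $y$, and $x_i$ are three distinct objects of $X^r$.

Obtain $P_i'$ from $P_i$ by raising $x_i$ one rank. Because $y$ lies between $t_i$ and $x_i$, the ranking from the top down to $t_i$ is unchanged. Agent $i$ never points below $t_i$ at $P_N$, so TTC runs identically at $(P_i',P_{-i})$. This profile has smaller size, so $\varphi$ does not fail there in round $r$, and $i$ gets $t_i$ for sure. Since $A_{iy}>0$, the comparison \eqref{eq:dom} is strict for $i$, and \eqref{eq:gain} follows.
\end{proof}

(a) By \eqref{eq:gain}, $\varphi$ is not weakly SD-strategy-proof, and hence not SD-strategy-proof. Let $b$ be the $P_i$-best object attainable for $i$ at $P_{-i}$. By \eqref{eq:gain}, $t_i$ is attainable. If $b=t_i$, the report $P_i'$ raises the probability of $b$. Otherwise $b$ is ranked above $t_i$, so $A_{ib}=0$ by \eqref{eq:gain}, while some report gives $b$ positive probability. In both cases $\varphi$ is not SD-attainable-top-strategy-proof.

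(b) If $r=1$, then $t_i=P_i(1)$, and \eqref{eq:gain} violates SD-top-strategy-proofness. So $r\ge2$ whenever $\varphi$ is SD-top-strategy-proof.

(c) If $\varphi$ is SD-top-strategy-proof, then $r\ge2$, so $n>|X^r|\ge3$. Hence, for $n\le3$, the rule $\varphi\ne\tau$ is not SD-top-strategy-proof.
\end{proof}

\end{document}
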